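Claude

*Autonomous unpublished manuscript*

PAPER

# Extended Stochastic Complexity for the 0-1 Loss: Almost Sure Asymptotics, a Limit Law and Mean Convergence

**SUMMARY** The classical asymptotic formulas for extended stochastic complexity (ESC) rest on asymptotic normality and do not apply to the 0-1 loss. We determine the asymptotics for this loss, for i.i.d. data and a fixed learning rate $\lambda$. Consider a VC class with bounded disagreement coefficient, and a prior that gives mass of order $r^k$ to balls of radius $r$. Whatever the distribution of the labels, ESC exceeds the least number of training errors by $(k/\lambda)\log n$, which is twice the penalty for smooth losses. The error is $O(1)$ in mean and $O(\log\log n)$ almost surely. We then treat $k$-parameter VC classes whose best classifier is unique and has a regular boundary, near which both labels have continuous positive densities. For every $k$ we find the limit of the extended posterior. It is a random density, built from a signed Poisson hyperplane field conditioned to be nonnegative. This yields the limit law of the remainder of ESC and its mean within $o(1)$. It also shows that the remainder is almost surely unbounded.

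***key words:*** *extended stochastic complexity, 0-1 loss, Gibbs posterior, non-normal limit, Poisson hyperplanes*

## 1. Introduction

The stochastic complexity of a regular $k$-parameter model exceeds the best codelength in the model by $(k/2)\log n$, plus a constant determined by the Fisher information and the prior [6], [20]. K. Yamanishi [24] introduced the extended stochastic complexity (ESC) to carry this theory over to general loss functions. M. Gotoh, T. Matsushima and S. Hirasawa [9] proved that, for twice differentiable losses, the extended posterior is asymptotically normal. From this they derived almost sure and mean formulas for ESC with error $o(1)$.

The 0-1 loss is one of the basic examples in [9], but the regularity conditions of that paper exclude it. Later theories of generalized posteriors [4], [18] need a locally quadratic empirical loss, and singular learning theory [23] needs analyticity. For the 0-1 loss, risk bounds and rates of concentration around the optimal parameter are known [12], [17], [21]. So are limit laws for estimators derived from the posterior [13]. These results do not evaluate the normalizing constant of the posterior, which is ESC.

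One discontinuous situation is well understood. If the labels are noiseless, or if the true density jumps across the optimal boundary, the parameter is estimated at rate $1/n$. One can then expand around the optimal parameter, which gives a penalty $k\log n$ and Poisson-type limits [1], [5], [11].

This method fails when the label probabilities vary continuously. The empirical minimizer then lies much farther from the optimum, typically at distance $n^{-1/3}$ [15]. One has to describe the training error at resolution $1/n$ around a point that the data themselves have selected. For one parameter this is a random walk seen from its minimum, as in A.O. Golosov's work [8] on random environments. For several parameters the path decompositions of random walks are not available, and we know of no earlier limit theorem.

In this paper we first show that the penalty is $(k/\lambda)\log n$, in mean and almost surely, for VC classes with bounded disagreement coefficient and a regular $k$-dimensional prior. No assumption on the labels is needed (Theorem 1). Our main results assume a unique optimum with a regular boundary and continuous positive densities near it. In every dimension we construct the training error seen from its minimum (Theorem 2). We prove the limit theorem that takes the place of asymptotic normality (Theorem 3). We then evaluate the remainder of ESC within $o(1)$, in law and in mean (Theorem 4).

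The proofs use several ideas from probability theory. G.M. Molchan [19] estimated the probability that a Gaussian field stays below a level through the location of its extremum; see also [2]. Our use of the Harris inequality to construct a conditioned measure is in the spirit of H. Kesten [14]. The reduction of uniqueness to mutual singularity comes from the theory of Gibbs measures [7].

## 2. Preliminaries

### 2.1 Extended Stochastic Complexity

Let $z_t=(x_t,y_t)\in\mathcal X\times\{-1,+1\}$, $t=1,2,\ldots$, be i.i.d. with distribution $P^*$. Let $\mathcal H=\{f_\theta:\theta\in\Theta\}$ be a class of classifiers $f_\theta:\mathcal X\to\{-1,+1\}$, and let $\pi$ be a prior on $\Theta$. We take $\mathcal X$ and $\Theta$ to be standard Borel and $f_\theta(x)$ to be jointly measurable. The projections and suprema below are then universally measurable. Put

$$L_n(\theta)=\sum_{t=1}^n 1\{f_\theta(x_t)\ne y_t\},\qquad \hat L_n=\min_\theta L_n(\theta),\qquad \bar L(\theta)=P^*(f_\theta(X)\ne Y).$$

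For a fixed $\lambda>0$, ESC and the extended (Gibbs) posterior are

$$ESC(z^n)=-\frac1\lambda\log\int e^{-\lambda L_n(\theta)}\pi(d\theta),\qquad \pi(d\theta|z^n)\propto e^{-\lambda L_n(\theta)}\pi(d\theta).\tag{1}$$

For a smooth loss, Theorem 3 of [9] reads

$$ESC(z^n)=\hat L_n+\frac{k}{2\lambda}\log\frac n{2\pi}+\frac1\lambda\log\frac{\sqrt{\det I^*(\hat\theta)}}{\pi(\hat\theta)}+o(1),\quad a.s.\tag{2}$$

Here $\hat\theta$ is the empirical minimizer and $I^*$ is $\lambda$ times the Hessian of the expected loss. For the 0-1 loss we study the remainder $r_n$ defined by

$$ESC(z^n)=\hat L_n+\frac k\lambda\log n+r_n .\tag{3}$$

Equivalently,

$$e^{-\lambda r_n}=n^k\int e^{-\lambda(L_n(\theta)-\hat L_n)}\pi(d\theta).\tag{4}$$

### 2.2 Disagreement Regions

Let $\rho(\theta,\theta')=P^*(f_\theta(X)\ne f_{\theta'}(X))$, and let $B(\theta,r)$ be the closed $\rho$-ball. For $\mathcal G\subset\Theta$, let $\mathrm{DIS}(\mathcal G)$ be the set of $x$ on which two members of $\mathcal G$ disagree. The supremum over $r$ of $P^*(\mathrm{DIS}(B(\theta,r)))/r$ is the disagreement coefficient [10].

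We write $B_R=\{v\in\mathbb R^k:|v|\le R\}$ and use $\mathrm{vol}$ for Lebesgue measure. We set $\mathrm{sgn}(0)=+1$. The letters $C$ and $c$ denote positive constants that may change from line to line.

## 3. Main Results: Analysis of ESC for the 0-1 Loss

Our first condition does not involve the labels.

**Condition 1:**

1. $\mathcal H$ has finite VC dimension.
2. There is $\vartheta\ge1$ such that $P^*(\mathrm{DIS}(B(\theta,r)))\le\vartheta r$ for all $\theta$ and all $r>0$.
3. There are $k,c_1,c_2>0$ such that $c_1r^k\le\pi(B(\theta,r))\le c_2r^k$ for all $\theta$ and all $0<r\le1$.

The second condition describes a regular decision boundary. The coordinate $\zeta$ runs along the optimal boundary, and $s$ runs across it.

**Condition 2:**

1. $\mathcal H$ has finite VC dimension and $\Theta\subset\mathbb R^k$. There is an interior point $\theta^*$ such that $\inf_{|\theta-\theta^*|>\delta}\bar L(\theta)>\bar L(\theta^*)$ for every $\delta>0$.
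2. The prior has a density $\pi(\theta)$, which is positive and continuous on a closed ball $U\subset\Theta$ centered at $\theta^*$.
3. A subset $\mathcal X_0\subset\mathcal X$ has coordinates $(s,\zeta)\in[-s_0,s_0]\times\mathcal M$, where $\mathcal M$ is a compact metric space. For $\theta\in U$ we have $f_\theta=f_{\theta^*}$ outside $\mathcal X_0$, and $f_\theta(s,\zeta)=\mathrm{sgn}(s-h(\theta,\zeta))$ on $\mathcal X_0$. Here $h(\theta^*,\cdot)=0$, and $\nabla_\theta h$ is continuous on $U\times\mathcal M$.
4. On $\mathcal X_0\times\{y\}$, $P^*$ equals $g_y(s,\zeta)\,ds\,\mu(d\zeta)$, where $\mu$ is finite and $g_{+1},g_{-1}$ are continuous and positive. With $a(\zeta)=\nabla_\theta h(\theta^*,\zeta)$, the matrix $\int aa^Td\mu$ is positive definite.

We do not assume that $f_{\theta^*}$ is the Bayes classifier, or that $\bar L$ has a nonsingular Hessian.

**Example 1:** Let $x=(x_0,\zeta)\in[-2,2]\times B_1$, $\Theta=B_1$ and $f_\theta(x)=\mathrm{sgn}(x_0-\theta^T\zeta)$. Suppose that $E[\zeta\zeta^T]$ is nonsingular. Suppose also that the prior density and the conditional density of $x_0$ given $\zeta$ lie between positive constants. Then $\rho(\theta,\theta')\asymp|\theta-\theta'|$ and $\mathrm{DIS}(B(\theta,r))\subset\{|x_0-\theta^T\zeta|\le Cr\}$. Hence Condition 1 holds.

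Suppose further that the prior density is continuous, that the conditional density of $(x_0,y)$ given $\zeta$ is positive and jointly continuous, and that $\bar L$ has a unique minimizer, which is interior. Then Condition 2 holds with $s=x_0-\theta^{*T}\zeta$ and $a(\zeta)=\zeta$. □

**Example 2:** Let $f_\theta$ equal $-1$ exactly on an open ball in $\mathbb R^d$, with $\theta$ consisting of its center and its positive radius. Thus $k=d+1$. Let $\Theta$ be compact, and let the prior and $(X,Y)$ have continuous positive densities. If $\bar L$ has a unique minimizer and it is interior, then Condition 2 holds in polar coordinates, with $a(\zeta)=(\zeta,1)$ for $\zeta$ on the unit sphere. □

**Theorem 1:** Under Condition 1, for every $\lambda>0$,

$$\sup_n E\big[e^{\lambda|r_n|}\big]\le C,\tag{5}$$

where $C$ depends only on $\lambda$ and the constants in Condition 1. Moreover,

$$ESC(z^n)=\hat L_n+\frac k\lambda\log n+O(\log\log n),\quad a.s.\tag{6}$$

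(Proof) See Appendix A. □

Next we define the object that replaces the normal distribution. Let $P_0$ be the law of a Poisson process $\omega$ on $\mathbb R\times\mathcal M\times\{-1,+1\}$ with intensity $g_y(0,\zeta)\,ds\,\mu(d\zeta)$. Put

$$W(v)=\sum_{(s,\zeta,y)\in\omega}y\,\big(1\{s<a(\zeta)^Tv\}-1\{s<0\}\big),\qquad v\in\mathbb R^k.\tag{7}$$

Each point of $\omega$ defines a hyperplane with the sign $y\,\mathrm{sgn}(s)$. The value $W(v)$ is the sum of the signs of the hyperplanes that separate $v$ from $0$. Define

$$A_R=\{W\ge0\text{ on }B_R\},\qquad V=\mathrm{vol}\{v:W(v)=0\},\qquad Z_\lambda=\int_{\mathbb R^k}e^{-\lambda W(v)}dv .$$

An event is *local* if it depends only on the points whose coordinate $s$ lies in some bounded interval.

**Theorem 2:** Under Condition 2, $P_0(A_R)\asymp R^{-k}$ for $R\ge1$. There is a probability measure $P^+$ such that

$$P_0(E\,|\,A_R)\to P^+(E)\qquad(R\to\infty)\tag{8}$$

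for every local event $E$. Under $P^+$, the field $W$ is nonnegative, $W(v)\to\infty$ as $|v|\to\infty$, and $0<E^+[1/V]<\infty$. Define $Q$ by

$$\frac{dQ}{dP^+}=\frac{1/V}{E^+[1/V]}.\tag{9}$$

Then, for every $\lambda>0$, we have $0<Z_\lambda<\infty$ $Q$-almost surely, and $Q(Z_\lambda<\epsilon)>0$ for every $\epsilon>0$.

(Proof) See Appendix B. □

Let $\hat\theta_n$ be drawn uniformly from the set of minimizers of $L_n$. We shall see that this set has positive finite volume with probability tending to one. When it does not, any minimizer may be taken. Define

$$q_n(v)=\exp\{-\lambda(L_n(\hat\theta_n+v/n)-\hat L_n)\}\,\pi(\hat\theta_n+v/n),\tag{10}$$

with $q_n(v)=0$ if $\hat\theta_n+v/n\notin\Theta$.

**Theorem 3:** Under Condition 2, for every $\lambda>0$, $q_n$ converges in law in $L^1(\mathbb R^k)$ to $\pi(\theta^*)e^{-\lambda W}$, where $\omega\sim Q$. Hence the density of $n(\theta-\hat\theta_n)$ under the extended posterior converges in law in $L^1(\mathbb R^k)$ to $e^{-\lambda W}/Z_\lambda$.

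(Proof) See Appendix B. □

We now obtain the counterparts of Theorems 3 and 4 of [9].

**Theorem 4:** Assume Condition 2 and let $\lambda>0$. Then

$$ESC(z^n)-\hat L_n-\frac k\lambda\log n\ \to\ -\frac1\lambda\log\big(\pi(\theta^*)Z_\lambda\big)\quad\text{in law},\tag{11}$$

where $\omega\sim Q$. The number $G_\lambda=\exp(-E_Q[\log Z_\lambda])$ is positive and finite, and

$$E[ESC(Z^n)]=E[\hat L_n]+\frac k\lambda\log n+\frac1\lambda\log\frac{G_\lambda}{\pi(\theta^*)}+o(1).\tag{12}$$

On the other hand, $\limsup_n r_n=+\infty$ almost surely.

(Proof) By (4), $e^{-\lambda r_n}=\int q_n\,dv$. Thus Theorem 3 gives (11).

Let $\Xi_n$ be the right side of (4), with the integral and the minimum restricted to $U$. As shown in Appendix B.1, the restricted class satisfies Condition 1 when $U$ is small. So $E[\Xi_n+\Xi_n^{-1}]\le C$ by (5). By (B·1), we have $\Xi_n\le e^{-\lambda r_n}\le\Xi_n+n^ke^{-\lambda\log^2n}$ outside an event of probability $Ce^{-cn^{1/4}}$. On that event $|r_n|\le n+(k/\lambda)\log n$. Therefore $(r_n)$ is bounded in $L^2$, and (12) follows from (11).

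Finally, fix $K$. By (11) and the last assertion of Theorem 2, $\liminf_nP(r_n>K)>0$. The event that $r_n>K$ infinitely often therefore has positive probability. It is invariant under finite permutations of the data, so it has probability one by the Hewitt–Savage law. □

## 4. Discussion

The coefficient of $\log n$ in (6) is twice that in (2). Under Condition 1 it is the same for noiseless labels, for every margin condition, and for labels that are pure noise. In contrast, the rate at which the best classifier can be estimated differs greatly among these cases.

In (12), $G_\lambda$ takes the place of $\sqrt{\det I^*}/(2\pi)^{k/2}$. It depends only on $\lambda$ and on the images of the two measures $g_y(0,\zeta)\mu(d\zeta)$ under $a$. We do not have a closed form for it. The law $Q$ does not depend on $\lambda$. The factor $1/V$ in (9) appears because conditioning a fixed point to be a minimizer favors samples with a large set of minimizers.

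For smooth losses the remainder converges almost surely to a constant. Under Condition 2 the remainder for the 0-1 loss has a convergent mean, but it stays random and is almost surely unbounded. So the error in (6) cannot be improved to $O(1)$. We have not determined its exact order.

There is also no analogue of (6) that holds for all individual sequences. If every input appears once with each label, then $L_n$ is constant and $ESC(z^n)=\hat L_n$.

The results apply to ordinary Bayes codes as well. Let $p_\theta(y|x)$ equal $1-\eta$ if $y=f_\theta(x)$ and $\eta$ otherwise, where $0<\eta<1/2$ is fixed. The mixture codelength is $\lambda\,ESC(z^n)-n\log(1-\eta)$ with $\lambda=\log((1-\eta)/\eta)$. Theorems 1 and 4 thus evaluate the stochastic complexity of this model for sources that lie outside it.

## 5. Conclusion

We have evaluated ESC for the 0-1 loss with i.i.d. data and a fixed learning rate. Under Condition 1 its penalty is $(k/\lambda)\log n$, in mean and almost surely. Under Condition 2 the rescaled extended posterior has a non-normal limit in every dimension. This limit determines the remainder of ESC in law, and its mean within $o(1)$.

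## Appendix A: Proof of Theorem 1

### A.1 Near-Minimizers of a Poisson Sample

Assume Condition 1. Let $\Pi$ be a Poisson process with intensity $nP^*$, where $n\ge1$ is real. Let $L(\theta)$ be the number of errors of $f_\theta$ on $\Pi$. Fix a nonempty measurable set $\mathcal G\subset\Theta$; no constant below depends on it. Put

$$\mathcal N_j=\{u\in\mathcal G:L(u)\le\min_{\mathcal G}L+j\}.$$

For a point $u\in\mathcal G$, called the *root*, give $z=(x,y)$ the sign $\sigma(z)=yf_u(x)$. Then

$$W^u(\theta):=L(\theta)-L(u)=\sum_{z\in\Pi}\sigma(z)1\{f_\theta(x)\ne f_u(x)\},\qquad\theta\in\mathcal G,$$

and $u\in\mathcal N_j$ if and only if $W^u\ge-j$. The set $S_D(u)=\mathrm{DIS}(B(u,D/n))\times\{-1,+1\}$ has total intensity at most $\vartheta D$.

**Lemma 1:** Consider a Poisson process of total intensity at most $m$, where $m\ge1$. Let $|\sigma|\le1$, and let $X(S)$ be the sum of $\sigma$ over the points in $S$. If $S$ ranges over a VC class, then

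$$P\big(\sup_S|X(S)-EX(S)|>t\sqrt m\big)\le Ce^{-ct},$$

where $C$ and $c$ depend only on the VC dimension.

(Proof) Let $t\ge1$, and let $N$ be the number of points. Except with probability $2e^{-ct}$, we have $|N-EN|\le t\sqrt m$, and hence $N\le2tm$. Given $N$, the points are i.i.d. So $\sup_S|X(S)-E[X(S)|N]|$ has conditional mean at most $C\sqrt N$ ([22], Theorems 2.6.7 and 2.14.1). By the bounded differences inequality, it exceeds this mean by $\sqrt{tN}$ with probability at most $e^{-t/2}$. Finally, $|E[X(S)|N]-EX(S)|\le|N-EN|$. The three contributions total at most $Ct\sqrt m$. □

For a finite measure $\varpi$ on $\mathcal G$ and $j\ge1$, define the finite number

$$M_j(\varpi)=\sup_{l\ge j}\ l^{-2k}\int P(u\in\mathcal N_l)\,\varpi(du),$$

where $l$ is real. The next lemma limits the effect that conditioning on $u\in\mathcal N_j$ has on a part of the sample.

**Lemma 2:** Let $D\ge1$ and $0\le j\le\sqrt D$. For each $u$, let $S(u)$ be a set of intensity at most $\vartheta D$. Let $F_u\ge0$ depend only on the points in $S(u)$ and on independent randomness. Let $X^u$ be the contribution of $S(u)$ to $W^u$, and put $\Gamma_u=D^{-1/2}\sup_{\mathcal G}|X^u-EX^u|$. Then

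$$\begin{aligned}\int E[F_u;\,u\in\mathcal N_j]\,\varpi(du)&\le CM_{\sqrt D}(\varpi)\,D^k\sup_uE[F_u(1+\Gamma_u)^{2k+2}]\\&\le CM_{\sqrt D}(\varpi)\,D^k\sup_u(EF_u^2)^{1/2}.\end{aligned}\tag{A·1}$$

(Proof) The function $\psi=W^u-(X^u-EX^u)$ is independent of $(F_u,\Gamma_u)$. For an integer $m\ge1$, let $T_m$ be the event $\inf\psi\ge-(m+1)\sqrt D$. If $u\in\mathcal N_j$ and $\Gamma_u<m$, then $T_m$ occurs.

By Lemma 1 there is $C_0$ with $P(\Gamma_u\le C_0)\ge1/2$. On $T_m\cap\{\Gamma_u\le C_0\}$ we have $u\in\mathcal N_{(m+1+C_0)\sqrt D}$. Using independence twice, we get

$$E[F_u;\,u\in\mathcal N_j]\le2\sum_{m\ge1}E[F_u;\,\Gamma_u\ge m-1]\ P\big(u\in\mathcal N_{(m+1+C_0)\sqrt D}\big).$$

The first factor in the sum is at most $m^{-2k-2}E[F_u(1+\Gamma_u)^{2k+2}]$. Integration over $u$ gives the first inequality. The second follows from the Cauchy–Schwarz inequality and Lemma 1. □

We next show that $W^u$ can be raised away from the root at a controlled cost in probability.

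**Lemma 3:** Fix $u$, $D\ge1$, $\kappa\in[1/2,3/4]$ and $\epsilon$ with $1/D\le\epsilon\le\min(1/2,8/\sqrt D)$. Let $I\ge0$ be the least integer with $2^ID\ge n$. For $0\le i\le I$, choose $t_i\ge0$ and put

$$D_i=2^iD,\qquad\epsilon_i=2^{-\kappa i}\epsilon,\qquad\gamma_i=\epsilon_iD_i,\qquad b_i=\epsilon_i\sqrt{D_i}.$$

For $i\ge1$, call $\{\theta\in\mathcal G:D_{i-1}<n\rho(u,\theta)\le D_i\}$ the $i$-th shell. Let $\mathcal E$ and $\mathcal E'$ be sets of functions on $\mathcal G$. Suppose that $w+\Delta\in\mathcal E'$ whenever $w\in\mathcal E$, $\Delta\ge0$, and $\Delta\ge\gamma_i/4$ on the $i$-th shell for every $i\ge1$. Then

$$P(W^u\in\mathcal E)\le e^{\sum_it_ib_i}\,P(W^u\in\mathcal E')+\sum_iP(\{W^u\in\mathcal E\}\cap H_i).\tag{A·2}$$

Here $H_i$ is an event that depends only on the points in $S_{D_i}(u)$ and on independent randomness, and

$$P(H_i)\le C\big(e^{-c\sqrt{\gamma_i}}+e^{-t_i}\big).$$

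(Proof) Put $T_0=S_D(u)$ and $T_i=S_{D_i}(u)\setminus S_{D_{i-1}}(u)$. Let $\phi=\epsilon_i$ on $T_i$, and $\phi=0$ elsewhere. Delete each negative point $z$ of $\Pi$ with probability $\phi(z)$. Add an independent Poisson process with intensity $\phi\,nP^*$ on $\{\sigma=+1\}$.

The resulting process $\Pi'$ is Poisson with intensity $(1+\sigma\phi)nP^*$. The added and deleted points together form a Poisson process with intensity $\phi\,nP^*$. The field of $\Pi'$ is $W^u+\Delta$, where $\Delta(\theta)$ counts the changed points in $\{f_\theta\ne f_u\}$.

For $\theta$ in the $i$-th shell, this set lies in $S_{D_i}(u)$, so $E\Delta(\theta)\ge\gamma_i/2$. The changed points in $S_{D_i}(u)$ have total intensity at most $\vartheta\sum_{l\le i}\gamma_l\le C\gamma_i$. Let $H_i'$ be the event that $\Delta<\gamma_i/4$ somewhere on the shell, with $H_0'=\emptyset$. Lemma 1 gives $P(H_i')\le Ce^{-c\sqrt{\gamma_i}}$.

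The density of the law of $\Pi'$ with respect to that of $\Pi$ is $\exp\sum_i\xi_i$, where

$$\xi_i(\Pi)=\sum_{z\in\Pi\cap T_i}\log(1+\sigma(z)\epsilon_i)-n\int_{T_i}\sigma\epsilon_i\,dP^* .$$

Take $p=1/b_i$. Since $p\epsilon_i\le1$ and $b_i\le8$, Taylor's formula gives

$$\log Ee^{p\xi_i(\Pi')}=n\int_{T_i}\big\{(1+\sigma\epsilon_i)^{1+p}-1-(1+p)\sigma\epsilon_i\big\}dP^*\le Cp(1+p)b_i^2\le C.$$

Hence $H_i''=\{\xi_i(\Pi')>t_ib_i\}$ has probability at most $Ce^{-t_i}$. Put $H_i=H_i'\cup H_i''$.

Suppose that $W^u\in\mathcal E$ and that no $H_i$ occurs. Then the field of $\Pi'$ lies in $\mathcal E'$, and the density at $\Pi'$ is at most $e^{\sum t_ib_i}$. The probability of this is at most the first term of (A·2). □

**Lemma 4:** For every $j\ge1$,

$$E\,\pi(\mathcal N_j)\le C(j^2/n)^k.\tag{A·3}$$

For every finite measure $\varpi$ on $\mathcal G$ and every $D\ge3$,

$$\int P\Big(u\in\mathcal N_0,\ \inf_{n\rho(u,\theta)>D}W^u(\theta)<\tfrac14D^{1/4}\Big)\varpi(du)\le CM_1(\varpi)D^{-1/8}.\tag{A·4}$$

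(Proof) For (A·3), take $\varpi=n^k\pi$ on $\mathcal G$, and let $j\ge j_0\ge16$. Apply Lemma 3 with

$$D=j^2,\qquad\epsilon=8/j,\qquad\kappa=3/4,\qquad t_i=t+4ki.$$

Then $\gamma_i/4=2j\,2^{i/4}>j$ and $\sum t_ib_i\le C(1+t)$. So we may take $\mathcal E=\{w\ge-j\}$ and $\mathcal E'=\{w>0\text{ outside }B(u,D/n)\}$.

Fix a minimizer $\hat\theta$ of $L$ over $\mathcal G$. Every $u$ with $W^u\in\mathcal E'$ belongs to $B(\hat\theta,D/n)$. The set of such $u$ therefore has $\varpi$-measure at most $CD^k$. Integrate (A·2) and bound its last terms by (A·1). This gives

$$j^{-2k}\int P(u\in\mathcal N_j)\varpi(du)\le Ce^{Ct}+CM_{j_0}(\varpi)\sum_{i\ge0}2^{ik}\Big(e^{-c\sqrt{j_0}\,2^{i/8}}+e^{-t/2-2ki}\Big).$$

The constants do not depend on $t$ or $j_0$. Choose both so large that the coefficient of $M_{j_0}(\varpi)$ is at most $1/2$. Taking the supremum over $j\ge j_0$ gives $M_{j_0}\le C+M_{j_0}/2$, and so $M_{j_0}\le2C$. For $j<j_0$, use $\mathcal N_j\subset\mathcal N_{j_0}$. This proves (A·3).

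For (A·4), take $\epsilon=D^{-3/4}$, $\kappa=3/4$ and $t_i=D_i^{1/8}$. Then $\gamma_i=D_i^{1/4}$ and $\sum t_ib_i\le CD^{-1/8}$. Let $\mathcal E=\{w\ge0\}$. Let $\mathcal E'$ consist of those $w\in\mathcal E$ with $w\ge D^{1/4}/4$ outside $B(u,D/n)$. Write $m$ and $m'$ for the $\varpi$-integrals of $P(W^u\in\mathcal E)$ and $P(W^u\in\mathcal E')$. By (A·1) and (A·2),

$$m\le e^{CD^{-1/8}}m'+CM_1(\varpi)\sum_iD_i^ke^{-cD_i^{1/8}}.$$

The left side of (A·4) is $m-m'$, and $m'\le M_1(\varpi)$. This proves (A·4). □

### A.2 Proof of (5)

Let $N_u$ be the number of sample points in $S_2(u)$. For an integer $m\ge1$, apply (A·1) with $D=2m^2$ and use (A·3). We obtain

$$n^kE\,\pi\{u\in\mathcal N_m:N_u\ge m\}\le Cm^{2k}\big((2\vartheta)^m/m!\big)^{1/2}.\tag{A·5}$$

We transfer (A·3) and (A·5) to a sample of fixed size $n$, with $\mathcal G=\Theta$. Put $r_0=1/(4\vartheta)$. We may assume $n\ge2/r_0$, since (5) is trivial for bounded $n$. By Condition 1 (3), $\Theta$ is covered by at most $C$ balls $B(\theta_i,r_0)$. Let $\mathcal G_i=B(\theta_i,2r_0)$.

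A point $u\in B(\theta_i,r_0)$ that belongs to $\mathcal N_j$ for $\Theta$ also belongs to $\mathcal N_j$ for $\mathcal G_i$. The latter event and $N_u$ depend only on the sample points in $\mathrm{DIS}(\mathcal G_i)$. This region has probability $p\le1/2$. On it, the density of the fixed-size sample with respect to the Poisson sample, at a configuration of $l$ points, is

$$\frac{P(\mathrm{Poi}(n(1-p))=n-l)}{P(\mathrm{Poi}(n)=n)}\le C.$$

Summing over $i$ proves both estimates for fixed $n$.

By (4) and (A·3),

$$Ee^{-\lambda r_n}\le n^k\sum_{j\ge0}e^{-\lambda j}E\pi(\mathcal N_j)\le C.$$

For the other direction, let $\hat N$ be the number of points in $S_1(\hat\theta)$, where $\hat\theta$ is any minimizer. Each $u\in B(\hat\theta,1/n)$ satisfies $u\in\mathcal N_{\hat N}$ and $N_u\ge\hat N$. This ball has prior mass at least $c_1n^{-k}$. Therefore $e^{-\lambda r_n}\ge c_1e^{-\lambda\hat N}$, and (A·5) gives

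$$P(\hat N=m)\le Cm^{2k}\big((2\vartheta)^m/m!\big)^{1/2},\qquad m\ge1.\tag{A·6}$$

Hence $Ee^{\lambda r_n}\le C$. Note that (A·6) holds for Poisson samples as well. □

### A.3 Proof of (6)

Let the data arrive at the times of an independent Poisson process of rate one. Take $\mathcal G=\Theta$, and write $W_t^u$ for the field at time $t$. For a large real $n$, put

$$\ell=\log n,\qquad\tau=\ell^{-11},\qquad D=\ell^{14},\qquad J=[n,(1+\tau)n].$$

Let $E_u$ be the event that $W_t^u\ge-\ell^2$ for some $t\in J$. We claim that

$$\int P(E_u)\,\pi(du)\le C(D/n)^k.\tag{A·7}$$

Use the notation of Lemma 3 with $\kappa=1/2$, $\epsilon=\ell^{-10}$ and $t_i=\ell^2$. Then $b_i=\ell^{-3}$ and $\gamma_i=\ell^{-3}\sqrt{D_i}\ge\ell^4$. There are at most $2\ell$ indices $i$, so $\sum t_ib_i\le2$.

The sets $\{f_\theta\ne f_u\}\times(n,t]$ form a VC class, and $EW_t^u=(t/n)EW_n^u$. Apply Lemma 1 on each $S_{D_i}(u)$, separately to the arrivals before $n$ and to those in $J$. Except with probability $C\ell e^{-c\ell^2}$, we get

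$$|W_t^u(\theta)-(t/n)W_n^u(\theta)|\le2\ell^2\sqrt{\tau D_i}$$

for all $i$, all $t\in J$ and all $\theta$ in the $i$-th shell. If $E_u$ also occurs, then on this shell

$$W_n^u\ge-\ell^2-2\ell^{-7/2}\sqrt{D_i}>-\gamma_i/4.$$

Lemma 3 now gives

$$P(E_u)\le e^2P\big(W_n^u>0\text{ outside }B(u,D/n)\big)+C\ell e^{-c\ell^2}.$$

Integrating as in the proof of Lemma 4 proves (A·7).

By Markov's inequality, $\pi\{u:E_u\}\le\ell^{13}(D/n)^k$ except with probability $C\ell^{-13}$. In that case, at every time in $J$,

$$\int e^{-\lambda(L-\min L)}d\pi\le\ell^{14k+13}n^{-k}+e^{-\lambda\ell^2}.\tag{A·8}$$

For the lower bound, let $N_u$ count the arrivals in $S_2(u)$ up to time $(1+\tau)n$. Its mean is at most $4\vartheta$. Let $E_u^\circ$ be the event $E_u$ for the sample with these arrivals removed. This event is independent of $N_u$, and $P(E_u^\circ)P(N_u=0)\le P(E_u)$.

Suppose that at some time $t\in J$ a minimizer $\hat\theta$ has more than $\log\ell$ points in $S_1(\hat\theta)$. Every $u\in B(\hat\theta,1/n)$ then satisfies $N_u>\log\ell$ and $W_t^u\ge-N_u$. For such $u$, either $N_u>\ell^2/2$ or $E_u^\circ$ occurs. So the probability of our supposition is at most

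$$Cn^k\int\big\{P(E_u)P(N_u>\log\ell)+P(N_u>\ell^2/2)\big\}\pi(du)=O(\ell^{-13}),$$

by (A·7) and the Poisson tail bound $P(N_u>m)\le(C/m)^m$. Otherwise, throughout $J$,

$$\int e^{-\lambda(L-\min L)}d\pi\ge c_1\ell^{-\lambda}n^{-k}.\tag{A·9}$$

Cover the large times by intervals with endpoints $n_{i+1}=n_i(1+(\log n_i)^{-11})$. Then $\log n_i\asymp i^{1/12}$, so the exceptional probabilities are summable. By the Borel–Cantelli lemma, (A·8) and (A·9) eventually hold almost surely. The time of the $n$-th arrival is asymptotic to $n$, and (6) follows. □

## Appendix B: Proof of Theorems 2 and 3

We show that every limit point of the sample seen from a minimizer is a Gibbs measure, and that there is only one such measure up to normalization. Constants may now depend on the objects in Condition 2.

### B.1 Reductions and Local Coordinates

Shrink $U$ so that $|h|\le s_0$ and

$$\rho(\theta,\theta')\asymp\int|h(\theta,\zeta)-h(\theta',\zeta)|\,\mu(d\zeta)\asymp|\theta-\theta'|\quad\text{on }U.$$

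This is possible because $\nabla_\theta h$ is uniformly continuous and $\int|a^Tv|d\mu\ge c|v|$. Let $a_0=\max|\nabla_\theta h|$. Within $U$, the region $\mathrm{DIS}(B(\theta,r))$ lies in $\{|s-h(\theta,\zeta)|\le Cr\}$. Hence the class indexed by $U$, with the normalized prior, satisfies Condition 1.

For either sampling scheme, $\sup_\Theta|L-n\bar L|\le n^{3/4}$ except with probability $Ce^{-cn^{1/4}}$. This follows from Lemma 1 and its proof. By Condition 2 (1), there is a sequence $\delta_n\to0$, with $n\delta_n\to\infty$, such that outside this exceptional event

$$L(\theta)\le\min L+\log^2n\quad\Longrightarrow\quad|\theta-\theta^*|\le\delta_n/2.\tag{B·1}$$

When (B·1) holds, restricting $\Theta$ to $U$, or to $\{|\theta-\theta^*|\le\delta_n\}$, changes $q_n$ by at most $n^ke^{-\lambda\log^2n}$ in $L^1$. Here we do not renormalize $\pi$. After the second restriction, the law of $q_n$ is determined by the sample in a region of probability $O(\delta_n)$. On such a region the two sampling schemes are within $O(\delta_n)$ in total variation, since $d_{TV}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p$ [3].

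It therefore suffices to treat a Poisson sample with $\Theta=\mathcal G=U$. From now on, roots satisfy $|u-\theta^*|\le\delta_n$.

The sample seen from $u$ is

$$\omega^u=\{(n(s-h(u,\zeta)),\zeta,y):(s,\zeta,y)\in\Pi\}.$$

Its field $W_{n,u}(v)=L(u+v/n)-L(u)$ is given by (7), with $a(\zeta)^Tv$ replaced by $n(h(u+v/n,\zeta)-h(u,\zeta))$. Thus both $W$ and $W_{n,u}$ are functions of a configuration.

Call $\{|s|\le a_0D\}$ the *$D$-slab*, and let $\mathcal I_D$ be the σ-field of the points in it. The restrictions of both fields to $B_D$ are $\mathcal I_D$-measurable. After enlarging $\vartheta$, we may use slabs in Lemma 2.

The intensity of $\omega^u$ has density $g_y(h(u,\zeta)+s/n,\zeta)$. This converges to $g_y(0,\zeta)$ uniformly on each slab. So the density of the law of $\omega^u$ on $\mathcal I_D$, with respect to $P_0$, tends to $1$ in $L^2(P_0)$, uniformly in $u$.

**Lemma 5:** Let $K\subset\mathbb R^k$ be nonempty and compact. The following hold $P_0$-almost surely, uniformly in $u$.

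1. $\min_KW_{n,u}=\min_KW$ for all large $n$.
2. $\mathrm{vol}\{v\in K:W_{n,u}(v)\ne W(v)\}\to0$.
3. If $K$ is a ball, the minimizers of $W$ in $K$ form a set of positive volume.

(Proof) Only the finitely many points $(s_t,\zeta_t,y_t)$ in one slab matter. If there are none, the claims are trivial. For a sign vector $e$, put

$$\eta_e=\max_{v\in K}\min_t\,e_t(s_t-a(\zeta_t)^Tv).$$

Replacing $(s_t)$ by $(s_t+re_t)$ adds $r$ to $\eta_e$. Given the marks, $(s_t)$ has a density, so almost surely $\eta_e\ne0$ for all $e$.

Now $n(h(u+v/n,\zeta)-h(u,\zeta))\to a(\zeta)^Tv$ uniformly. For large $n$, both fields therefore realize on $K$ exactly the sign vectors with $\eta_e>0$. Each such vector is realized on a nonempty relatively open subset of $K$. This proves (1) and (3). The two fields differ only in shrinking neighborhoods of finitely many hyperplanes, which proves (2). □

We shall also use an auxiliary *flat model*. Choose $s_1>0$ so small that $g_y(0,\zeta)\,ds\,\mu(d\zeta)$ has mass at most one on $|s|\le s_1$. Place the remaining mass at an input on which all classifiers agree. Take $h(\theta,\zeta)=a(\zeta)^T\theta$, with the uniform prior on $|\theta|\le s_1/a_0$.

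This model satisfies Condition 1, and it satisfies Condition 2 (2)–(4) with $\theta^*=0$. Its field seen from $0$ is exactly $W$ under $P_0$, restricted to $B_R$ with $R=ns_1/a_0$.

Under $P_0$, the field $W(w+\cdot)-W(w)$ has the same law as $W$. Also $B_R\subset w+B_{2R}$ for $w\in B_R$. Hence every root of the flat model lies in $\mathcal N_j$ with probability at least $P_0(W\ge-j\text{ on }B_{2R})$. By (A·3),

$$P_0(W\ge-j\text{ on }B_R)\le C(j^2/R)^k,\qquad j,R\ge1.\tag{B·2}$$

In the rest of this appendix, $D$ ranges over $1,2,4,\ldots$. Let $W_D$ be the contribution of the $D$-slab to $W$. Put $\Gamma_D=D^{-1/2}\sup_v|W_D-E_0W_D|$ and $p=4k+4$. We claim that

$$E_0\big[1_{A_D}(1+\Gamma_D)^p\big]\le CD^{-k}.\tag{B·3}$$

Let $D=2^l$. Split the $D$-slab into the $1$-slab and the layers between the $2^{i-1}$-slab and the $2^i$-slab. Then $\Gamma_D\le\sum_{i=0}^l2^{-(l-i)/2}\Gamma^{(i)}$, where $\Gamma^{(i)}$ is the centered supremum for the $i$-th layer, divided by $2^{i/2}$.

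By Lemma 1, the $p$-th moments of the $\Gamma^{(i)}$ are bounded. For $i\ge1$, $\Gamma^{(i)}$ is independent of $A_{2^{i-1}}$, which contains $A_D$. So (B·2) gives $\|1_{A_D}\Gamma^{(i)}\|_p\le C2^{-ik/p}$. This bound is immediate for $i=0$. By Minkowski's inequality,

$$\|1_{A_D}\Gamma_D\|_p\le CD^{-k/p}\sum_{i\le l}2^{-(l-i)(1/2-k/p)}\le CD^{-k/p}.$$

Together with (B·2), this proves (B·3).

Let $A_D^{n,u}=\{W_{n,u}\ge0\text{ on }B_D\}$. By Lemma 5 and the convergence of densities, its probability tends to $P_0(A_D)$ uniformly in $u$. The same argument therefore gives

$$\limsup_n\sup_uE\big[1_{A_D^{n,u}}(1+\Gamma_u)^p\big]\le CD^{-k},\tag{B·4}$$

where $\Gamma_u$ is the variable of Lemma 2 for the $D$-slab.

### B.2 Uniqueness of the Conditioned Field

Let $A=\{W\ge0\text{ on }\mathbb R^k\}$. Given $D$, write $\omega=(\alpha,\beta)$ for the points inside and outside the $D$-slab. Put $A^\beta=\{\alpha:(\alpha,\beta)\in A\}$. The contribution of $\beta$ to $W$ vanishes on $B_D$, so $A^\beta\subset A_D$.

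Let $|v|\ge D$. For each of the two signs, the points of that sign in the $D$-slab whose hyperplanes separate $v$ from $0$ have intensity at least

$$c\int\min(|a^Tv|,a_0D)\,d\mu\ \ge\ cD\int\frac{|a^Tv|}{|v|}\,d\mu\ \ge\ c'D.\tag{B·5}$$

It follows that $P_0(A^\beta)>0$ whenever $A^\beta$ is nonempty. Indeed, the contribution of $\beta$ is then bounded below by some $-J$. Multiply the intensity of the positive points of the slab by a large $t$, and set that of the negative points to zero. By (B·5) and Lemma 1, with positive probability $W_D\ge J$ outside $B_D$. Also $W_D\ge0$ everywhere. The modified law on the slab is absolutely continuous with respect to $P_0$, which proves the claim.

We call a finite measure $\nu$ on configurations a *Gibbs measure* if it has the following three properties.

- (G1) It is concentrated on $A$.
- (G2) For every $D$, the conditional law of $\alpha$ given $\beta$ is $P_0(\cdot\,|A^\beta)$.
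- (G3) $\sup_D\nu(\Gamma_D>K)\to0$ as $K\to\infty$.

**Lemma 6:** There is at most one Gibbs probability measure.

(Proof) Suppose that $\nu$ and $\nu'$ are two different ones. Let $\tau_\pm=(\nu-\nu')^\pm$. These measures are mutually singular and have the same mass $m>0$. They satisfy (G1) and (G3), because they are dominated by $\nu+\nu'$. They also satisfy (G2). Indeed, $\nu$ and $\nu'$ have the same conditional kernel, so the Jordan decomposition acts only on the marginal of $\beta$.

Choose $K$ such that $\tau_\pm(\Gamma_D>K)\le m/2$ for all $D$. The function $\psi=W-(W_D-E_0W_D)$ depends only on $\beta$. Call $\beta$ *good* if $\psi\ge-K\sqrt D$ everywhere. On $A\cap\{\Gamma_D\le K\}$, $\beta$ is good. So the good $\beta$ have mass at least $m/2$ under each of $\tau_\pm$.

Define the $\mathcal I_D$-event

$$C_D=\{W_D(v)-E_0W_D(v)\ge K\sqrt D\text{ for all }|v|>D\}.$$

For good $\beta$ we have $A_D\cap C_D\subset A^\beta\subset A_D$. Hence, by (G2),

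$$\tau_\pm(E)\ge\frac m2\,\frac{P_0(E\cap A_D\cap C_D)}{P_0(A_D)},\qquad E\in\mathcal I_D.\tag{B·6}$$

Both $A_D$ and $C_D$ are increasing in the positive points and decreasing in the negative points. The Harris inequality for Poisson processes ([16], Theorem 20.4) states that two such events are positively correlated. Thus $P_0(A_D\cap C_D)\ge P_0(A_D)P_0(C_D)$.

To bound $P_0(C_D)$, multiply the intensity in the slab by $1+t/\sqrt D$ on the positive points and by $1-t/\sqrt D$ on the negative points. Here $D\ge4t^2$. Call the resulting law $P'$. By (B·5), the mean of $W_D(v)$ increases by at least $ct\sqrt D$ for $|v|>D$. By Lemma 1, $P'(C_D)\ge1/2$ when $t=t(K)$ is large. The density $\Lambda=dP'/dP_0$ satisfies $E_0\Lambda^2\le e^{Ct^2}$. The Cauchy–Schwarz inequality gives

$$P_0(C_D)\ge\frac{P'(C_D)^2}{E_0\Lambda^2}\ge c(K)>0$$

for all large $D$.

It now follows from (B·6) that $\tau_+(E)+\tau_-(E^c)\ge mc(K)/2$ for every local event $E$. The local events form an algebra that generates the σ-field. By approximation, the inequality holds for all measurable $E$. This contradicts mutual singularity. □

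### B.3 Limit Points Are Gibbs Measures

Let $\varpi_n$ be measures on $\{|u-\theta^*|\le\delta_n\}$ with $M_1(\varpi_n)\le C$. Define

$$\nu_n(F)=\int E[F(\omega^u);\,u\in\mathcal N_0]\,\varpi_n(du).\tag{B·7}$$

We use the same notation when $F$ also depends on $u$. By (A·4), for every $J$ and all sufficiently large $R$,

$$\nu_n\Big(\inf_{|v|\ge R}W_{n,u}(v)\le J\Big)\le CR^{-1/8}.\tag{B·8}$$

We shall repeatedly use the following consequence of (A·1). Consider events that depend on a fixed slab and on independent randomness. If their probabilities tend to zero uniformly in $u$, then so do their $\nu_n$-masses. In particular, Lemma 5 allows us to replace $W_{n,u}$ by $W$ on compact sets.

**Lemma 7:** Every subsequence of $(\nu_n)$ has a further subsequence that converges on all local events to a Gibbs measure $\nu$, which may be zero. This measure satisfies

$$\nu(E)\le C\big(D^kP_0(E\cap A_D)\big)^{1/2},\qquad E\in\mathcal I_D,\tag{B·9}$$

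and $W(v)\to\infty$ as $|v|\to\infty$, $\nu$-almost everywhere. Condition 2 (1) is not needed beyond finite VC dimension, so the lemma also applies to the flat model.

(Proof) By (A·1) and the $L^2$ bound on the densities, $\nu_n(E)\le C(D)P_0(E)^{1/4}$ for $E\in\mathcal I_D$ and large $n$. Thus the densities of $\nu_n$ on $\mathcal I_D$ are uniformly integrable. The Dunford–Pettis theorem and a diagonal argument give a subsequence that converges setwise on every $\mathcal I_D$. The limits are consistent. By Kolmogorov's theorem they extend to a finite measure $\nu$.

Apply the first inequality of (A·1) to the indicator of $E\cap A_D^{n,u}$. The Cauchy–Schwarz inequality and (B·4) then give (B·9). Taking $E=A_D^c$ proves (G1). Taking $E=\{\Gamma_D>K\}$ and using (B·3) proves (G3).

By (B·8) and Lemma 5, $\nu(\min_{R\le|v|\le R'}W\le J)\le CR^{-1/8}$. Letting $R'$ and then $R$ tend to infinity shows that $W(v)\to\infty$.

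It remains to prove (G2). Fix $D$, and write $\omega^u=(\alpha,\beta)$. Let $\alpha'$ be an independent copy of $\alpha$. Let $A^{n,u}$ be the event that $W_{n,u}\ge0$ on its whole domain. The measure that assigns to a function $\Phi$ the value

$$\int E\big[\Phi(\alpha,\alpha',\beta)\,1_{A^{n,u}}(\alpha,\beta)\,1_{A^{n,u}}(\alpha',\beta)\big]\varpi_n(du)\tag{B·10}$$

is symmetric in $\alpha$ and $\alpha'$. We compute its limit for bounded local $\Phi$.

First replace the last indicator by that of $A_R^{n,u}$. Let $|\alpha|$ denote the number of points of $\alpha$. If the two indicators differ, then the field of $(\alpha,\beta)$ is below $|\alpha|+|\alpha'|$ somewhere outside $B_R$. By (A·1), the mass of $\{|\alpha|+|\alpha'|>J\}$ tends to zero as $J\to\infty$, uniformly in $n$. Together with (B·8), this shows that the error tends to zero as $R\to\infty$, uniformly in large $n$.

For fixed $R$, Lemma 5 allows us to replace $A_R^{n,u}$ by $A_R$. We may also replace the law of $\alpha'$ by $P_0$. Each replacement costs $o(1)$. Letting $n\to\infty$ and then $R\to\infty$, we find that

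$$1_{A^\beta}(\alpha')\,P_0(d\alpha')\,\nu(d\alpha,d\beta)$$

is symmetric in $\alpha$ and $\alpha'$.

By (G1), $P_0(A^\beta)>0$ for $\nu$-almost every $\beta$. Apply the symmetry to $F(\alpha,\beta)/P_0(A^\beta)$, where $F\ge0$. This gives

$$\nu(F)=\int\!\!\int F(\alpha',\beta)\,P_0(d\alpha'|A^\beta)\,\nu(d\alpha,d\beta),$$

which is (G2). □

### B.4 Completion of the Proofs

Take $\varpi_n=n^k\mathrm{vol}$ on $\{|u-\theta^*|\le\delta_n\}$. Then $M_1(\varpi_n)\le C$ by (A·3). Put $V_n=n^k\mathrm{vol}(\mathcal N_0)$. Since $\hat\theta_n$ is uniform on $\mathcal N_0$, any family of random variables $0\le F_u\le1$ satisfies

$$\nu_n\Big(\frac F{\max(V_n,\epsilon)}\Big)=E\big[F_{\hat\theta_n}\min(1,V_n/\epsilon);\ |\hat\theta_n-\theta^*|\le\delta_n\big].$$

By (B·1), it follows that

$$\Big|EF_{\hat\theta_n}-\nu_n\Big(\frac F{\max(V_n,\epsilon)}\Big)\Big|\le P(V_n<\epsilon)+o(1).\tag{B·11}$$

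*Step 1: the set of minimizers is not too small.* Choose $R_1$ such that $\rho(u,\theta)\le1/n$ implies $|u-\theta|\le R_1/n$. Suppose that $V_n<\epsilon$ and $\hat N\le j$, with $\hat N$ as in (A·6). Then every $u\in B(\hat\theta_n,1/n)$ lies in $\mathcal N_j$. For each such $u$, the minimizers of $W_{n,u}$ in $B_{R_1}$ have volume less than $\epsilon$.

When (B·1) holds and $n$ is large, these roots have $\varpi_n$-measure at least $c$. By (A·1) and Lemma 5,

$$\limsup_nP(V_n<\epsilon)\le\sup_nP(\hat N>j)+C(j)\,P_0\Big(\mathrm{vol}\big(\arg\min_{B_{R_1}}W\big)\le\epsilon\Big)^{1/2}.$$

Let $\epsilon\to0$ and then $j\to\infty$. Lemma 5 (3) and (A·6) give

$$\lim_{\epsilon\to0}\limsup_nP(V_n<\epsilon)=0.\tag{B·12}$$

*Step 2: the sample seen from its minimizer.* Take a subsequence along which $\nu_n\to\nu$ as in Lemma 7. Let $0\le F\le1$ be local. When $u\in\mathcal N_0$, we have $V_n=\mathrm{vol}\{W_{n,u}=0\}$. By (B·8), this zero set lies in $B_R$ outside a set of $\nu_n$-mass $CR^{-1/8}$. Use Lemma 5 on $B_R$, and then let $R\to\infty$. We obtain

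$$\nu_n\big(F/\max(V_n,\epsilon)\big)\to\nu\big(F/\max(V,\epsilon)\big).$$

By (B·11), (B·12) and monotone convergence, $EF(\omega^{\hat\theta_n})\to\nu(F/V)$ along the subsequence. The choice $F=1$ gives $\nu(1/V)=1$. In particular, $\nu\ne0$.

So a Gibbs probability measure $P^+$ exists, and it is unique by Lemma 6. We have $0<E^+[1/V]<\infty$ and $\nu=P^+/E^+[1/V]$. This does not depend on the subsequence. Therefore

$$EF(\omega^{\hat\theta_n})\to E_QF\quad\text{for every bounded local }F.\tag{B·13}$$

By Lemma 7, $W\ge0$ and $W(v)\to\infty$ under $P^+$. Thus $0<V<\infty$ almost surely, and $Q$ is equivalent to $P^+$.

*Step 3: proof of (8).* Take $E$ to be the whole space in (B·9). Since $\nu\ne0$, we get $P_0(A_D)\ge cD^{-k}$. With monotonicity and (B·2), this gives $P_0(A_R)\asymp R^{-k}$.

Now use the flat model, with $R=ns_1/a_0$. Let $\varpi_n$ be the point mass at $0$ of weight $1/P_0(A_R)$. By (B·2) and the lower bound just proved, $M_1(\varpi_n)\le C$. On any fixed slab, the measure (B·7) equals $P_0(\cdot\,|A_R)$ for large $R$. By Lemma 7, its limit points are Gibbs measures of mass one. By Lemma 6, they all equal $P^+$. This proves (8).

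*Step 4: proof of Theorem 3.* Fix $R$. By Lemma 5, (B·11), (B·12) and the continuity of $\pi$,

$$\int_{B_R}\big|q_n(v)-\pi(\theta^*)e^{-\lambda W(v)}\big|\,dv\to0\quad\text{in probability},$$

where $W$ is computed from $\omega^{\hat\theta_n}$. By (B·13), $q_n1_{B_R}$ therefore converges in law in $L^1$ to $\pi(\theta^*)e^{-\lambda W}1_{B_R}$ under $Q$.

By (A·3), $E\int q_n\,dv\le C$. Fatou's lemma and monotone convergence give $E_QZ_\lambda\le C$. Also $Z_\lambda\ge V>0$.

If $W_{n,\hat\theta_n}>J$ outside $B_R$, then

$$\int_{|v|>R}q_n\,dv\le n^k\sum_{j>J}e^{-\lambda j}\pi(\mathcal N_j).$$

The mean of the right side is at most $C\sum_{j>J}j^{2k}e^{-\lambda j}$, which tends to zero as $J\to\infty$. For fixed $J$, the probability that the hypothesis fails tends to zero as $n\to\infty$ and then $R\to\infty$. This follows from (B·8), (B·11) and (B·12). So the tails of $q_n$ are negligible in probability, and Theorem 3 follows.

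*Step 5: small values of $Z_\lambda$.* Draw $\omega$ from $P^+$. Add an independent Poisson process of positive points in the $1$-slab, with $t$ times their intensity under $P_0$. Given $\beta$, the new inner configuration lies in $A^\beta$, and its law is absolutely continuous with respect to $P_0$. By (G2), the law of the new configuration is absolutely continuous with respect to $P^+$.

Couple the added processes so that they increase with $t$. For each $v\ne0$, the new field at $v$ increases to infinity almost surely. Since $Z_\lambda<\infty$ for the original configuration, dominated convergence shows that the new value of $Z_\lambda$ tends to zero. Hence $P^+(Z_\lambda<\epsilon)>0$ for every $\epsilon>0$, and the same holds for $Q$. This completes the proof of Theorem 2. □
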